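\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lp}[1]{\mathrm{L}^{#1}}
\newcommand{\Hk}[1]{\mathrm{H}^{#1}}
\newcommand{\Ck}[1]{\mathrm{C}^{#1}}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
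\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Consistency and Regularity of Every Order\\ for the Graph Poly-Laplacian on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Powers of the graph Laplacian are used on point clouds in place of higher order derivatives.
On the usual random geometric graph, with $n$ points in dimension $d$ and length scale $\eps$, we show that the $s$th power is consistent on smooth functions if and only if $n\eps^{d+4s-2}\to\infty$. For large $s$ the degrees must therefore be almost linear in $n$.
Our main result is that this restriction disappears once the vertices are given masses that make all weighted degrees equal.
Such masses exist and can be computed from the data in almost linear time.
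For samples from an unknown closed manifold, with any density bounded above and below, they give a self-adjoint graph Laplacian with non-negative weights and polylogarithmic degrees whose powers, up to any prescribed order, are uniformly consistent at the rate $n^{-2/d}$ up to logarithms.
Its poly-Laplacian energy is equivalent to the smoothing spline energy, and poly-Laplacian regression on this graph recovers the regression function and its derivatives at the minimax rates.
The masses are necessary: with equal masses, no choice of edge weights at this length scale gives both consistency and the equivalence of energies for large $s$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

A smoothing spline~\cite{Wahba} fits labels $y_i=g(x_i)+\xi_i$ at points $x_1,\dots,x_n$ of a $d$-dimensional domain $\Omega$ by minimising
\begin{equation}\label{eq:Spline}
\frac1n\sum_{i=1}^n|F(x_i)-y_i|^2+\tau\|F\|_{\Hk{s}(\Omega)}^2 .
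\end{equation}
Since the penalty controls derivatives, the minimiser can be differentiated to estimate the derivatives of $g$. If $g$ has $\beta$ derivatives, the best possible error for those of order $t$ is $n^{-\frac{\beta-t}{2\beta+d}}$~\cite{Stone}.
When $\Omega$ is an unknown manifold the penalty is not available. One then joins points at distance of order $\eps$, forms a graph Laplacian $\Delta_n$, and penalises $\langle\Delta_n^su,u\rangle$ instead~\cite{ZB,DSST}. The estimator solves
\begin{equation}\label{eq:GraphPDE}
\tau\Delta_n^su+u=y .
\end{equation}

Garc\'ia Trillos, Murray and Thorpe~\cite{GMT} studied~\eqref{eq:GraphPDE} on the torus with the aim of recovering both $g$ and powers of its Laplacian.
Their analysis rests on a consistency theorem: for smooth $F$, $\Delta_n^sF$ is within $O(\eps)$ of its continuum counterpart provided $n\eps^{d+4s}\gg\log n$.
This condition gives each vertex more than $n^{\frac{4s}{d+4s}}$ neighbours, and it limits their rate for the $k$th power of the Laplacian of $g$ to at best $n^{-\frac1{d+8k}}$.
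The difficulty is that one application of $\Delta_n$ makes a sampling error of size $(n\eps^{d+2})^{-1/2}$~\cite{Singer,HAL}. This error oscillates on the scale $\eps$, so every further application multiplies it by $\eps^{-2}$.
On a sparse graph, smooth functions therefore have very large poly-Laplacian energy.
\medskip

We ask whether there is a \emph{sparse} graph Laplacian, self-adjoint, with non-negative weights, and built without knowledge of $\Omega$, whose powers act as differential operators and whose energies are Sobolev norms.
We show that there is. Keep the Gaussian affinities $W_{ij}$, and give the vertices masses $m_j$ of order $1/n$ such that, to high accuracy,
\begin{equation}\label{eq:BalanceIntro}
\sum_{j=1}^nW_{ij}m_j=1\qquad\text{for every }i .
\end{equation}
Equation~\eqref{eq:BalanceIntro} only asks that the graph treat constants correctly. However, because the Gaussian is positive definite, it forces the masses to be a quadrature rule for a smooth measure on $\Omega$. The sampling error can then be made smaller than any prescribed power of $\eps$, for all smooth functions at once.
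With $O((\log n)^{d+1})$ neighbours per vertex we obtain consistency of the powers of $\Delta_n$ (Theorem~\ref{thm:Cons}), elliptic regularity of every order (Theorem~\ref{thm:Reg}), and minimax estimation of derivatives (Theorem~\ref{thm:Error}).
Two lower bounds show that the density of the graph in~\cite{GMT} is not an artefact of the proof (Theorem~\ref{thm:Threshold}), and that changing only the edge weights cannot replace the masses (Theorem~\ref{thm:NoEdge}).
\medskip

Already for $s=1$ the rate $n^{-2/d}$ improves on the classical pointwise rate $n^{-\frac2{d+6}}$~\cite{Singer}, which is also the rate known for doubly stochastic normalisations~\cite{ChengLanda}; see also~\cite{WR}.
Sampling errors in weaker norms are estimated in~\cite{GLV,Divol}.
For higher powers, Green, Balakrishnan and Tibshirani~\cite{GBT2} bound the order $s$ energy of a Sobolev function when $n\eps^{d+2s-2}\gtrsim1$. They deduce minimax rates for estimating $g$ by Laplacian eigenmaps, with $s\le3$ on manifolds; the case $s=1$ of~\eqref{eq:GraphPDE} is treated in~\cite{GBT1}.
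Rosa and Rousseau~\cite{RR} obtain nearly minimax rates for $g$ on manifolds at every order of smoothness.
Regularity theory on geometric graphs includes Lipschitz estimates~\cite{CGL}, first order Sobolev inequalities~\cite{MvG}, and large-scale regularity in the sense of homogenisation~\cite{AV}.
We know of no earlier result giving consistency of higher powers, or comparing higher order graph and continuum Sobolev norms, at polylogarithmic degree.

Several ingredients have precedents.
The density normalisation of diffusion maps~\cite{CL} is the first step of the iteration $m\mapsto m/(Wm)$, whose fixed points solve~\eqref{eq:BalanceIntro}.
Solutions of~\eqref{eq:BalanceIntro} are called weightings in the theory of magnitude~\cite{Leinster}, and on known homogeneous spaces they are multiples of kernel quadrature weights~\cite{FHNWW}.
Volume weights are used for point cloud Laplacians in~\cite{BSW,LSS}.
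Our existence proof adapts the passage from sampling inequalities to positive quadrature in~\cite{MNW}.
Finally, local polynomial fits in estimated tangent planes give accurate derivatives on point clouds~\cite{ChengWu,LZ}. The resulting matrices are in general neither self-adjoint nor Markov generators, so they do not define a graph energy.

\subsection{Discrete Operators}\label{subsec:DisOp}

We use the following assumptions. Distances $|x-y|$ are Euclidean.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} {\bf The domain.} $\Omega\subset\bbR^D$ is a compact, connected, smooth submanifold of dimension $d\ge1$ without boundary.
\item\label{A2} {\bf The feature vectors.} $x_1,\dots,x_n\in\Omega$, and for some $h\le\frac13$ there is a measurable partition $V_1,\dots,V_n$ of $\Omega$ with $V_i\subset \overline B(x_i,h)$ and $\Lambda_0^{-1}\le n\vol(V_i)\le\Lambda_0$.
\item\label{A3} {\bf The weight.} $q\in\Ck{\infty}(\Omega)$ is a positive function chosen by the user, for instance $q=1$.
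\item\label{A4} {\bf The graph.} We fix $s\in\bbN$, an integer $M\ge d+4s+4$ and a constant $\Lambda\ge8\Lambda_0$. With
\[ K(x,y)=(4\pi\eps^2)^{-d/2}e^{-|x-y|^2/4\eps^2}, \]
we set $W_{ij}=K(x_i,x_j)$ if this number is at least $\eps^{2M}$, and $W_{ij}=0$ otherwise.
\item\label{A5} {\bf The labels.} $y_i=g(x_i)+\xi_i$ with $\|g\|_{\Hk{\beta}(\Omega)}\le1$. The $\xi_i$ are independent of each other and of the feature vectors, with mean zero and variance at most one.
\end{enumerate}

\begin{remark}\label{rem:iid}
Let the $x_i$ be iid with a measurable density $0<\rho_{\min}\le\rho\le\rho_{\max}$, and let $\alpha>1$.
Then~\ref{A2} holds with $h=C(\log n/n)^{1/d}$ and $\Lambda_0=2\max\{\rho_{\max},1/\rho_{\min}\}$ on an event $\cA$ of probability at least $1-n^{-\alpha}$.
To see this, divide $\Omega$ into cells of diameter at most $h$ and volume at least $ch^d$. By Chernoff's inequality each cell contains between half and twice its expected number of points, and we share its volume equally among them.
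\end{remark}

We call $m=(m_1,\dots,m_n)$ \emph{balanced} if
\begin{equation}\label{eq:Balanced}
\frac1{\Lambda n}\le m_i\le\frac{\Lambda}{n}\qquad\text{and}\qquad\Big|\sum_{j=1}^nW_{ij}m_j-1\Big|\le\eps^M\qquad\text{for all }i .
\end{equation}
This is a system of linear inequalities which involves the data only through pairwise distances. For balanced masses we define
\begin{equation}\label{eq:Deltan}
\Delta_nu(x_i)=\frac1{\eps^2}\sum_{j=1}^nW_{ij}\,m_j\,q(x_j)\big(u(x_i)-u(x_j)\big),\qquad
\langle u,v\rangle_n=\sum_{i=1}^nm_i\,q(x_i)u(x_i)v(x_i).
\end{equation}
The operator $\Delta_n$ is self-adjoint and non-negative for $\langle\cdot,\cdot\rangle_n$. The norm $\|\cdot\|_n$ is equivalent to that of $\Lp{2}(\mu_n)$, where $\mu_n=\frac1n\sum_i\delta_{x_i}$.
Functions on $\Omega$ are restricted to the point cloud without change of notation.
We write $u^*_{n,\tau}$ for the minimiser of $\|u-y\|_n^2+\tau\langle\Delta_n^su,u\rangle_n$, which is the solution of~\eqref{eq:GraphPDE}.

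We will also use the graph gradient, with values in $\bbR^D$,
\begin{equation}\label{eq:Grad}
\nabla_{n,\eps}u(x_i)=\frac1{2\eps^2}\sum_{j=1}^nW_{ij}m_j\big(u(x_j)-u(x_i)\big)(x_j-x_i),
\end{equation}
and its Richardson extrapolation
\begin{equation}\label{eq:Richardson}
(\tilde\partial_1,\dots,\tilde\partial_D)=\sum_{j=1}^sc_j\nabla_{n,j\eps},\qquad\text{where }\sum_{j=1}^sc_j=1\text{ and }\sum_{j=1}^sc_jj^{2k}=0\text{ for }1\le k<s .
\end{equation}
In~\eqref{eq:Richardson} each length scale $j\eps$ has its own affinities and its own balanced masses.

\subsection{Continuum Operators}\label{subsec:ContOp}

Let $\nabla$ and $\Div$ be the covariant derivative and the divergence on $\Omega$. The continuum counterpart of $\Delta_n$ is
\[ \Delta_qF=-\frac1q\Div(q^2\nabla F). \]
For $q=1$ this is the Laplace--Beltrami operator. For $q=\rho$ it is, up to a constant factor, the operator of~\cite{GMT}.
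On $\Hk{t}(\Omega)$ we use the norm $\|F\|_{\Hk{t}}=\|(1+\Delta_q)^{t/2}F\|_{\Lp{2}(q\vol)}$, which is equivalent to the usual one.
We write $\partial_1F,\dots,\partial_DF$ for the components in $\bbR^D$ of the tangent vector $\nabla F$. In particular $\Delta_q=-q^{-1}\sum_\iota\partial_\iota\,q^2\,\partial_\iota$.

The constants $C,c,C_0,\eps_0$ may depend on $\Omega$, $q$, $\Lambda_0$, $\Lambda$, $M$ and the fixed parameters of each statement. They do not depend on $n$, $h$, $\eps$, the point cloud or the choice of balanced masses. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Main Results}\label{subsec:Res}

\subsubsection{Consistency and Regularity}

The first three theorems are deterministic.

\begin{theorem}[{\bf Existence}]\label{thm:Exist}
Assume~\ref{A1}, \ref{A2} and~\ref{A4}. There are $C_0\ge2$ and $\eps_0>0$ such that balanced masses exist whenever
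\begin{equation}\label{eq:Scale}
C_0\,h\sqrt{\log(1/h)}\le\eps\le\eps_0 .
\end{equation}
If moreover $n\eps^d=n^{o(1)}$ then, for every $\kappa>0$ and all large $n$, they can be computed from $x_1,\dots,x_n$ and the parameters above in $O(n^{1+\kappa})$ operations.
\end{theorem}

\begin{theorem}[{\bf Consistency}]\label{thm:Cons}
Assume~\ref{A1}--\ref{A4} and~\eqref{eq:Scale}, and let $m$ be balanced. Then, for all $F\in\Ck{2s+2}(\Omega)$,
\[ \max_{i}\big|\Delta_n^sF(x_i)-\Delta_q^sF(x_i)\big|\le C\eps^2\|F\|_{\Ck{2s+2}} . \]
\end{theorem}

\begin{theorem}[{\bf Regularity}]\label{thm:Reg}
Under the same assumptions there is a linear map $E:\Lp{2}(\mu_n)\to\Ck{\infty}(\Omega)$ such that, for all $u$ and all real $t\in[0,2s]$,
\begin{equation}\label{eq:Reg}
\|(1+\Delta_n)^{t/2}u\|_n\asymp\|Eu\|_{\Hk{t}}+\eps^{-t}\|u-Eu\|_n .
\end{equation}
If $s>d/2$ then also
\begin{equation}\label{eq:SplineEquiv}
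\|u\|_n^2+\langle\Delta_n^su,u\rangle_n\asymp\inf_{F\in\Hk{s}(\Omega)}\Big\{\|F\|_{\Hk{s}}^2+\frac1{n\eps^{2s}}\sum_{i=1}^n|F(x_i)-u(x_i)|^2\Big\}.
\end{equation}
\end{theorem}

The right hand side of~\eqref{eq:SplineEquiv} is $\eps^{-2s}$ times the minimum of the spline functional~\eqref{eq:Spline} with labels $u$ and $\tau=\eps^{2s}$. A function therefore has bounded graph energy exactly when it lies within $O(\eps^s)$ of a function that is bounded in $\Hk{s}(\Omega)$.

\begin{remark}\label{rem:Rate}
For iid data the smallest length scale in~\eqref{eq:Scale} is $\eps\asymp n^{-\frac1d}(\log n)^{\frac1d+\frac12}$. Edges have length $O(\eps\sqrt{\log n})$, so the degrees are $O((\log n)^{d+1})$. The error in Theorem~\ref{thm:Cons} is then
\[ O\big(n^{-2/d}(\log n)^{1+2/d}\big), \]
whatever the value of $s$.
For $s=1$ this is optimal, up to the logarithm, among all operators $\sum_jw_{ij}(F(x_i)-F(x_j))$ with $w_{ij}\ge0$, by the classical order barrier for monotone schemes.
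Indeed, let $e$ be the worst error over the unit ball of $\Ck4$, and let $\delta_i$ be the distance from $x_i$ to its nearest neighbour. Testing with $|x-x_i|^4$ and $|x-x_i|^2$ gives
\[ Ce\ge\sum_jw_{ij}|x_j-x_i|^4\ge\delta_i^2\sum_jw_{ij}|x_j-x_i|^2\ge\delta_i^2\big(2d\,q(x_i)-Ce\big). \]
Hence $e\ge c\max_i\delta_i^2$, which is at least $cn^{-2/d}$ with probability tending to one.
There is no conflict with the minimax lower bounds in~\cite{GLV,CD}. These concern $\Delta_\rho$ for unknown $\rho$, whereas our $q$ is prescribed.
\end{remark}

\subsubsection{Error Estimates for Regression}

We now take iid feature vectors as in Remark~\ref{rem:iid}, and masses that are measurable functions of the feature vectors. We write $\bbE_{\cA}[X]=\bbE[X\mathbf 1_{\cA}]$.

\begin{theorem}[{\bf Error Estimates}]\label{thm:Error}
Assume~\ref{A1} and~\ref{A3}--\ref{A5}, let $x_i$, $h$ and $\cA$ be as in Remark~\ref{rem:iid}, and let $\eps=C_0h\sqrt{\log(1/h)}$.
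Let $0<\beta\le2s$ and $\tau=n^{-\frac{2s}{2\beta+d}}$. Fix $t\in[0,\beta]$ with $t<2s-\frac d2$, and put $r_n=n^{-\frac{\beta-t}{2\beta+d}}$. The following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item $\bbE_{\cA}\|Eu^*_{n,\tau}-g\|_{\Hk{t}}^2\le Cr_n^2$.
\item If $t=2k$ with $k\in\bbN$, then $\bbE_{\cA}\|\Delta_n^ku^*_{n,\tau}-\Delta_q^kg\|_{\Lp2(\mu_n)}^2\le C(r_n^2+\eps^4)$.
\item Let $t\ge0$ be an integer and $\cD=f_0\,\partial_{\iota_1}f_1\cdots\partial_{\iota_t}f_t$. Here the $f_j$ act by multiplication, may depend on the data, and are bounded in $\Ck{4s+1}(\Omega)$ by a fixed constant. Let $\tilde\cD$ be obtained by replacing each $\partial_\iota$ with $\tilde\partial_\iota$. Then
\[ \bbE_{\cA}\|\tilde\cD u^*_{n,\tau}-\cD g\|_{\Lp2(\mu_n)}^2\le Cr_n^2 . \]
\end{enumerate}
\end{theorem}

The rate $r_n$ is minimax for derivatives of order $t$ even on a known flat domain~\cite{Stone}. One value of $\tau$ serves all $t$, and no continuity of $\rho$ is needed.
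The map $E$ in (a) depends on $\Omega$, but the estimators in (b) and (c) are computed from the data.
The term $\eps^4$ in (b) is negligible if $\frac{\beta-t}{2\beta+d}<\frac2d$, which always holds for $d\le4$. Part (c) removes this term in every dimension, and it includes the derivatives of odd order that were left open in~\cite{GMT}.
It also covers the target of that paper, in which the density is smooth and unknown.

\begin{corollary}\label{cor:rho}
In Theorem~\ref{thm:Error} let $t=2k$ and suppose that $\rho\in\Ck\infty(\Omega)$. There is a kernel density estimator $\hat\rho$, which does not use $\Omega$, and an event $\cA'$ of probability at least $1-2n^{-\alpha}$ such that
\[ \bbE_{\cA'}\Big\|\Big(-\hat\rho^{-1}\sum_\iota\tilde\partial_\iota\,\hat\rho^2\,\tilde\partial_\iota\Big)^ku^*_{n,\tau}-\Delta_\rho^kg\Big\|_{\Lp2(\mu_n)}^2\le Cn^{-\frac{2(\beta-2k)}{2\beta+d}} . \]
\end{corollary}

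For $g\in\Ck\infty$, as assumed in~\cite{GMT}, large $\beta$ and $s$ give the error $n^{-\frac12+\kappa}$ for any $\kappa>0$, in place of $n^{-\frac1{d+8k}}$.

\subsubsection{Lower Bounds for Equal Masses}

In the last two theorems $\Omega=\bbR^d/\bbZ^d$ with its flat distance. The graph Laplacian of~\cite{GMT} is
\[ L_nu(x_i)=\frac2{n\eps^{d+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}\eps\Big)\big(u(x_i)-u(x_j)\big), \]
where $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, exceeds $\frac12$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Its limit is $L=\sigma_\eta\Delta_\rho$, with $\sigma_\eta=\int\eta(|z|)z_1^2\dd z$.

\begin{theorem}[{\bf Threshold for the Usual Graph}]\label{thm:Threshold}
Let the $x_i$ be iid with a smooth positive density $\rho$, let $s\in\bbN$, and let $F\in\Ck\infty(\Omega)$ be non-constant. There are $C,c,\eps_0>0$ such that, for $C(\log n/n)^{1/d}\le\eps\le\eps_0$,
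\[ \frac{c}{\sqrt{n\eps^{d+4s-2}}}-C\eps^2\le\Big(\bbE\|L_n^sF-L^sF\|^2_{\Lp2(\mu_n)}\Big)^{1/2}\le\frac{C}{\sqrt{n\eps^{d+4s-2}}}+C\eps^2 . \]
In particular, as $\eps\to0$, $L_n^s$ is consistent in mean square if and only if $n\eps^{d+4s-2}\to\infty$.
\end{theorem}

\begin{theorem}[{\bf Edge Weights Do Not Suffice}]\label{thm:NoEdge}
Let the $x_i$ be iid and uniform, let $s>3d+3$ be an integer, and suppose that
\[ n\eps^d/\log n\to\infty\qquad\text{and}\qquad n\eps^{(s-d-3)/2}\to0 . \]
Fix $C_1\ge1$ and a sequence $\delta_n\to0$, and write $e_k(x)=e^{2\pi\ii k\cdot x}$. With probability tending to one there are no weights $w_{ij}=w_{ji}\ge0$, vanishing when $|x_i-x_j|>\eps\log n$, for which $Au(x_i)=\sum_{j\ne i}w_{ij}(u(x_i)-u(x_j))$ satisfies both of the following:
\begin{enumerate}[label=(\roman*)]
\item $\|Ae_k-4\pi^2|k|^2e_k\|_{\Lp2(\mu_n)}\le\delta_n$ for all $k\in\bbZ^d$ with $|k|\le2$;
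\item the equivalence~\eqref{eq:SplineEquiv} holds for $A$ and the inner product of $\Lp2(\mu_n)$, with constants $C_1^{-1}$ and $C_1$.
\end{enumerate}
\end{theorem}

The weights in Theorem~\ref{thm:NoEdge} may depend on the whole sample in any way, so doubly stochastic normalisations are included.

\begin{remark}
We do not claim that the logarithm in~\eqref{eq:Scale} or the exponent in Theorem~\ref{thm:NoEdge} is sharp. The positive results use that the feature vectors lie exactly on a smooth closed manifold; boundaries and noise in the feature vectors are not treated.
\end{remark}

\subsection{Outline}

Section~\ref{sec:Mass} shows that balanced masses remove the sampling error, and that they exist.
Theorems~\ref{thm:Cons} and~\ref{thm:Reg} are proved in Section~\ref{sec:Reg}, the error estimates in Section~\ref{sec:Error}, and the lower bounds in Section~\ref{sec:Lower}.

\section{Balanced Masses}\label{sec:Mass}

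We first identify the nonlocal operator that a balanced graph approximates. We then compare the two, and finally construct the masses.
For a measure $\sigma$ on $\Omega$ we write $K\sigma(x)=\int K(x,y)\dd\sigma(y)$, and for a function $\phi$ we write $K\phi=K(\phi\vol)$.

\subsection{The Nonlocal Operator}

The following expansion is Laplace's method. In it $X^l$ stands for either $\Ck{l}(\Omega)$ or $\Hk{l}(\Omega)$.

\begin{lemma}\label{lem:Laplace}
There are differential operators $A_j$ of order at most $2j$, with smooth coefficients independent of $\eps$, such that for all integers $J,l\ge0$ and all $\eps\le1$,
\[ \Big\|K\phi-\sum_{j<J}\eps^{2j}A_j\phi\Big\|_{X^l}\le C\eps^{2J}\|\phi\|_{X^{l+2J}} . \]
Moreover $A_0\phi=\phi$ and $A_1\phi=\Div\nabla\phi+\omega\phi$ for some $\omega\in\Ck\infty(\Omega)$.
\end{lemma}

\begin{proof}
Away from the diagonal, $K$ and its derivatives are exponentially small. After a smooth cut-off and a partition of unity we may therefore work in a chart $\psi$. Write $\psi(x+w)-\psi(x)=B(x,w)w$, where $B(x,w)=\int_0^1D\psi(x+rw)\dd r$. The operator becomes
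\[ \int_{\bbR^d}e^{-|B(x,\eps z)z|^2/4}\,b(x,\eps z)\,\phi(x+\eps z)\dd z, \]
where $b$ is smooth and compactly supported, and $|B(x,w)z|\ge c|z|$ on its support.
This is an even function of $\eps\in[-1,1]$, as the substitution $z\mapsto-z$ shows.
Its $k$th derivative in $\eps$ involves at most $k$ derivatives of $\phi$. Their coefficients, together with all $x$-derivatives, are bounded by a polynomial in $z$ times a Gaussian. By Minkowski's inequality this derivative is bounded from $X^{l+k}$ to $X^l$, uniformly in $\eps$.
Taylor's theorem at $\eps=0$ gives the expansion. The first two coefficients are computed in~\cite[Lemma~8]{CL}.
\end{proof}

The expansion can be inverted to any order. Given $\phi$, set $\phi_0=\phi$, $\phi_j=-\sum_{i=1}^jA_i\phi_{j-i}$ and $K_J^-\phi=\sum_{j<J}\eps^{2j}\phi_j$. Then $K_J^-$ is a differential operator, and Lemma~\ref{lem:Laplace} applied to each $\phi_j$ gives
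\begin{equation}\label{eq:Inverse}
\|KK^-_J\phi-\phi\|_{\Ck0}\le C\eps^{2J}\|\phi\|_{\Ck{2J}} .
\end{equation}
We define $p=K_M^-1$. This is a polynomial in $\eps^2$ with smooth coefficients. It satisfies $p=1+O(\eps^2)$ and $|Kp-1|\le C\eps^{2M}$. We take $\eps_0$ so small that $\frac12\le p\le2$, and set
\[ \Delta_\eps F=\eps^{-2}\big(F\,K(pq)-K(pqF)\big). \]
Since $FA_1q-A_1(qF)=\Delta_qF$, Lemma~\ref{lem:Laplace} provides differential operators $B_j$, independent of $\eps$ and with $B_0=\Delta_q$, such that
\begin{equation}\label{eq:NLExp}
\Big\|\Delta_\eps F-\sum_{j<J}\eps^{2j}B_jF\Big\|_{X^l}\le C\eps^{2J}\|F\|_{X^{l+2J+2}},\qquad J,l\ge0 .
\end{equation}

\subsection{Removing the Sampling Error}

To obtain uniform and $\Lp2$ estimates together we use the maximal function
\[ F^*_N(x)=\sup_{y\in\Omega}\Big(1+\frac{|x-y|}\eps\Big)^{-d}\max_{0\le j\le N}|\nabla^jF(y)| . \]
The main result of this subsection is the following.

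\begin{proposition}\label{prop:OneStep}
Assume~\ref{A1}--\ref{A4} and~\eqref{eq:Scale}, and let $m$ be balanced. For all integers $1\le N\le2s+2$, all $F\in\Ck{N}(\Omega)$ and all $i$,
\[ |\Delta_nF(x_i)-\Delta_\eps F(x_i)|\le C\eps^{N-2}F^*_N(x_i). \]
\end{proposition}

If $m$ satisfies the first condition in~\eqref{eq:Balanced} and $h\le\eps/2$, then~\ref{A2} gives, for $x\in\Omega$ and $r\ge h$,
\begin{equation}\label{eq:Volume}
\sum_{|x_j-x|\le\eps}m_j\ge c\eps^d,\qquad\sum_{|x_j-x|\le r}m_j\le Cr^d .
\end{equation}
In particular $\Delta_n$ has norm at most $C\eps^{-2}$ on $\Lp\infty(\mu_n)$ and on $\Lp2(\mu_n)$. We study the signed measure
\[ \nu_m=\sum_{i=1}^nm_i\delta_{x_i}-p\vol . \]
Let $\gamma$ be the centred Gaussian measure on $\bbR^D$ with covariance $(2\eps^2)^{-1}I$, so that $\int e^{\ii\xi\cdot x}\dd\gamma(\xi)=e^{-|x|^2/4\eps^2}$. Let $\cF$ be the set of functions
\begin{equation}\label{eq:F}
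f(x)=\mathrm{Re}\int e^{\ii\xi\cdot x}\varphi(\xi)\dd\gamma(\xi),\qquad\|\varphi\|_{\Lp2(\gamma)}\le1 .
\end{equation}
For a signed measure $\nu$, with $\hat\nu(\xi)=\int e^{\ii\xi\cdot x}\dd\nu(x)$, we use the Hilbert norm
\[ \|\nu\|_*=\sup_{f\in\cF}\int f\dd\nu=\|\hat\nu\|_{\Lp2(\gamma)}=\Big(\iint e^{-|x-y|^2/4\eps^2}\dd\nu(x)\dd\nu(y)\Big)^{1/2}. \]
The function $f_\nu=(4\pi\eps^2)^{d/2}K\nu$ belongs to $\|\nu\|_*\cF$, and the associated inner product is $\langle\nu,\nu'\rangle_*=\int f_\nu\dd\nu'$.
The first lemma shows that $\|\nu_m\|_*$ controls the sampling error on every smooth function.

\begin{lemma}\label{lem:Quad}
Let $m$ satisfy the first condition in~\eqref{eq:Balanced}, and let $h\le\eps/2$. For every $N\ge1$, $F\in\Ck{N}(\Omega)$ and $x\in\Omega$,
\[ |K(F\nu_m)(x)|\le C\eps^{-d}\|\nu_m\|_*\sum_{j<N}\eps^j|\nabla^jF(x)|+C\eps^NF^*_N(x). \]
\end{lemma}

\begin{proof}
Extend $F$ to a tubular neighbourhood of $\Omega$ by composing it with the nearest point projection, and let $T_x$ be the Taylor polynomial of degree $N-1$ of the extension at $x$. Its coefficients of degree $j$ are bounded by $C\max_{k\le j}|\nabla^kF(x)|$, and
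\begin{equation}\label{eq:Taylor}
|F(y)-T_x(y)|\le C|x-y|^N\Big(1+\frac{|x-y|}\eps\Big)^dF^*_N(x)\qquad\text{for all }y\in\Omega .
\end{equation}
For $|x-y|\le c$ this is Taylor's theorem, and for $|x-y|>c$ it follows from the definition of $F_N^*$.
By~\eqref{eq:Volume}, the remainder $F-T_x$ contributes at most $C\eps^NF^*_N(x)$.

For a monomial $Q$, the function $Q(z)e^{-|z|^2/4}$ is a linear combination of derivatives of $e^{-|z|^2/4}$. Hence $y\mapsto Q(\frac{y-x}\eps)e^{-|y-x|^2/4\eps^2}$ is of the form~\eqref{eq:F}, with $\varphi(\xi)$ equal to $e^{-\ii\xi\cdot x}$ times a fixed polynomial in $\eps\xi$. It therefore lies in $C\cF$, and
\[ \Big|\int K(x,y)\,Q\Big(\frac{y-x}\eps\Big)\dd\nu_m(y)\Big|\le C\eps^{-d}\|\nu_m\|_* . \]
Summing over the monomials of $T_x$ gives the first term.
\end{proof}

The second lemma says that functions in $\cF$ vary little on the scale $h$, compared with their size on $\Omega$. Put
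\[ \osc f(x)=\sup\{|f(y)-f(x)|:y\in\Omega,\ |y-x|\le h\}. \]

\begin{lemma}\label{lem:Osc}
If $C_0$ is large and $\eps_0$ is small, then~\eqref{eq:Scale} implies
\[ \int_\Omega\osc f\le\frac1{12}\int_\Omega|f|+\eps^{2M+d}\qquad\text{for all }f\in\cF . \]
\end{lemma}

\begin{proof}
Let $N=2M+d+1$ and $R=C'\eps^{-1}\sqrt{\log(1/\eps)}$, with $C'$ so large that $\gamma(|\xi|>R)\le\eps^{2N}$.
By the Cauchy--Schwarz inequality, discarding the frequencies $|\xi|>R$ changes $f$ by at most $\eps^N$ uniformly. We may thus assume that $\varphi$ is supported in $\{|\xi|\le R\}$.

Let $\chi$ belong to a fixed finite smooth partition of unity subordinate to charts, let $\psi$ be the corresponding chart, and put $G=(\chi f)\circ\psi\in\Ck\infty_c(\bbR^d)$.
If $|\zeta|\ge2\|D\psi\|_\infty R$, the phases $w\mapsto\pm\xi\cdot\psi(w)-\zeta\cdot w$ have gradient of length at least $|\zeta|/2$, and all their derivatives are $O(|\zeta|)$.
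Since $\|\varphi\|_{\Lp1(\gamma)}\le1$, repeated integration by parts gives $|\hat G(\zeta)|\le C_k|\zeta|^{-k}$ for such $\zeta$ and every $k$.

Let $\Phi$ be a Schwartz function with $\hat\Phi=1$ on the ball of radius $2\|D\psi\|_\infty$, and let $\Phi_R=R^d\Phi(R\,\cdot)$. The decay of $\hat G$ implies $\|G-\Phi_R*G\|_{\Lp\infty}\le C\eps^N$.
By~\eqref{eq:Scale} we have $hR\le C'/C_0$, which we may assume is at most one. The oscillation of $\Phi_R$ over balls of radius $Ch$ then has $\Lp1$ norm at most $ChR$. So the oscillation of $\Phi_R*G$ has $\Lp1$ norm at most $ChR\|G\|_{\Lp1}$.
Summing over the partition of unity,
\[ \int_\Omega\osc f\le ChR\int_\Omega|f|+C\eps^N . \]
It remains to choose $C_0$ large and $\eps_0$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:OneStep}]
Let $\nu=\nu_m$ and $f=f_\nu$. The entries discarded in~\ref{A4} change $\sum_jK(x_i,x_j)m_j$ by at most $\Lambda\eps^{2M}$. Together with~\eqref{eq:Balanced} and $|Kp-1|\le C\eps^{2M}$ this gives $|f(x_i)|\le C\eps^{M+d}$ for all $i$.
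On $V_i$ we have $|f|\le|f(x_i)|+\osc f$. Since $\|\nu\|_*\le|\nu|(\Omega)\le C$, Lemma~\ref{lem:Osc} yields
\[ \int_\Omega|f|\le C\eps^{M+d}+\frac1{12}\int_\Omega|f| . \]
Thus $f$ is small both on the point cloud and in $\Lp1(\Omega)$, and
\[ \|\nu\|_*^2=\int f\dd\nu\le C\eps^{M+d}. \]
It follows that $\eps^{-d}\|\nu\|_*\le C\eps^{(M-d)/2}\le C\eps^{2s+2}$. By Lemma~\ref{lem:Quad},
\[ |K(q\nu)(x_i)|\le C\eps^N\qquad\text{and}\qquad|K(qF\nu)(x_i)|\le C\eps^NF^*_N(x_i). \]
Finally,
\[ \eps^2(\Delta_n-\Delta_\eps)F(x_i)=F(x_i)K(q\nu)(x_i)-K(qF\nu)(x_i)+O\big(\eps^{2M}\|F\|_{\Ck0}\big), \]
and $\|F\|_{\Ck0}\le C\eps^{-d}F^*_N(x_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Exist}}

\emph{Existence.}
Let $v_i=\int_{V_i}p$, and let $m^*$ minimise $\|\nu_m\|_*$ over the box $\{m:|m_i-v_i|\le v_i/2\text{ for all }i\}$. Every element of this box satisfies $(4\Lambda_0)^{-1}\le nm_i\le4\Lambda_0$. We claim that
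\begin{equation}\label{eq:mstar}
\|\nu_{m^*}\|_*\le3\eps^{2M+d}.
\end{equation}
We may assume that the norm is not zero. Let $f=f_{\nu_{m^*}}/\|\nu_{m^*}\|_*\in\cF$. As the box is convex, minimality gives $\|\nu_{m^*}\|_*\le\int f\dd\nu_m$ for every $m$ in the box. For $m_i=v_i(1-\frac12\operatorname{sign}f(x_i))$ we find
\[ \int f\dd\nu_m=\sum_i\int_{V_i}\Big(f(x_i)-f-\frac12|f(x_i)|\Big)p
\le\int_\Omega\Big(\frac32\osc f-\frac12|f|\Big)p\le3\int_\Omega\osc f-\frac14\int_\Omega|f| . \]
Lemma~\ref{lem:Osc} now proves~\eqref{eq:mstar}. Since elements of $\cF$ are bounded by one, $|K\nu_{m^*}|\le C\eps^{2M}$. Hence $|\sum_jW_{ij}m_j^*-1|\le C\eps^{2M}$, and $m^*$ is balanced if $\eps_0$ is small.

\emph{Computation.}
Let $\kappa\in(0,1)$ and $r=\eps^{1-\kappa}$. Let $\{\chi_b\}_{b\in\bbZ^D}$ be a partition of unity on $\bbR^D$ of the form $\chi_b=\chi(\cdot/r-b)$, with $0\le\chi\in\Ck\infty_c(\bbR^D)$.
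For each $b$ we look for numbers $m^b_j$, indexed by the points $x_j\in\supp\chi_b$, such that
\begin{equation}\label{eq:LocalLP}
\frac{\chi_b(x_j)}{4\Lambda_0}-\eps^\kappa\le nm_j^b\le4\Lambda_0\chi_b(x_j)+\eps^\kappa,\qquad
\Big|\sum_jW_{ij}m^b_j-\chi_b(x_i)\Big|\le\eps^{M+1}\quad\text{for all }i .
\end{equation}
Edges are much shorter than $r$, so each point takes part in a bounded number of these problems. Therefore $m=\sum_bm^b$ is balanced for small $\eps$.

To see that~\eqref{eq:LocalLP} is feasible, take $J\ge M/\kappa$ and $F=(K^-_J\chi_b)/p$. This function is supported in $\supp\chi_b$, and it satisfies $\|F\|_{\Ck{l}}\le Cr^{-l}$ and $F=\chi_b+O(\eps^{2\kappa})$. Put $m_j^b=F(x_j)m^*_j$. By~\eqref{eq:Inverse}, Lemma~\ref{lem:Quad} with $N=2J$, and~\eqref{eq:mstar},
\[ \sum_jK(x_i,x_j)m^b_j=KK_J^-\chi_b(x_i)+K(F\nu_{m^*})(x_i)=\chi_b(x_i)+O(\eps^{2M}). \]
So~\eqref{eq:LocalLP} holds with enough slack to round its coefficients to $O(\log n)$ digits.
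There are at most $Cn$ non-empty problems, each with $O(nr^d)=n^{\kappa/d+o(1)}$ variables and non-trivial constraints. They are assembled by sorting the points into grid cells. Linear programming takes polynomial time, so the total cost is $n^{1+O(\kappa)}$. As $\kappa$ is arbitrary, the theorem follows. \qed

\section{Consistency and Regularity}\label{sec:Reg}

\subsection{Proof of Theorem~\ref{thm:Cons}}

As in~\cite{GMT} we telescope the difference of the powers:
\begin{equation}\label{eq:Telescope}
\Delta_n^sF-\Delta_\eps^sF=\sum_{j=0}^{s-1}\Delta_n^{s-1-j}(\Delta_n-\Delta_\eps)\Delta_\eps^jF .
\end{equation}
We apply Proposition~\ref{prop:OneStep} with $N=2(s-j)+2$, and~\eqref{eq:NLExp} with $J=0$. The $j$th term is then bounded uniformly by
\[ C\eps^{-2(s-1-j)}\,\eps^{2(s-j)}\,\|\Delta_\eps^jF\|_{\Ck{2(s-j)+2}}\le C\eps^2\|F\|_{\Ck{2s+2}} . \]
The analogous sum for $\Delta_\eps^s-\Delta_q^s$, with~\eqref{eq:NLExp} for $J=0$ and $J=1$, gives $\|\Delta_\eps^sF-\Delta_q^sF\|_{\Ck0}\le C\eps^2\|F\|_{\Ck{2s+2}}$. \qed

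\subsection{Proof of Theorem~\ref{thm:Reg}}\label{subsec:RegProof}

We split a function on the graph into a band-limited part and a remainder, and show that $\Delta_n$ is almost block diagonal for this splitting.
Let $\ell=\eps/\theta\le1$, where $\theta\in(0,1)$ is a small constant fixed at the end of the proof. Until then $C$ and $c$ do not depend on $\theta$.
Let $\cB$ be the span of the eigenfunctions of $1+\Delta_q$ with eigenvalue at most $\ell^{-2}$, and let $P$ be the spectral projection onto $\cB$. For $U\in\cB$ and $r\ge t$ we have
\begin{equation}\label{eq:Bernstein}
\|U\|_{\Hk{r}}\le\ell^{t-r}\|U\|_{\Hk{t}},\qquad\|F-PF\|_{\Hk{t}}\le\ell^{r-t}\|F\|_{\Hk{r}} .
\end{equation}
We put $a=\lfloor d/2\rfloor+1$.

\begin{lemma}\label{lem:Sampling}
Let $m$ satisfy the first condition in~\eqref{eq:Balanced}, let $h\le\eps/2$, and let $\theta$ be small. Then, for every integer $N\ge0$,
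\begin{equation}\label{eq:Maximal}
\|F^*_N\|_n\le C\big(\|F\|_{\Hk{N}}+\eps^a\|F\|_{\Hk{N+a}}\big).
\end{equation}
For $U\in\cB$ we have $\|U^*_N\|_n\le C\|U\|_{\Hk{N}}$ and $\|U\|_n\asymp\|U\|_{\Lp2}$.
\end{lemma}

\begin{proof}
Cover $\Omega$ by balls $B(z_k,\eps)$, with $z_k\in\Omega$, whose doubles have bounded overlap. Let $S_k$ be the supremum of $\max_{j\le N}|\nabla^jF|$ on the $k$th ball. Then
\[ F^*_N(x)^2\le C\sum_k(1+|x-z_k|/\eps)^{-2d}S_k^2, \]
so~\eqref{eq:Volume} gives $\|F_N^*\|_n^2\le C\eps^d\sum_kS_k^2$. By the Sobolev embedding on balls of radius $\eps$ this is at most $C\sum_{j\le a}\eps^{2j}\|F\|^2_{\Hk{N+j}}$, and~\eqref{eq:Maximal} follows by interpolation.
The upper bounds for $U$ follow from~\eqref{eq:Bernstein}.
On $V_i$ we have $|U|\le|U(x_i)|+ChU_1^*(x_i)$. Hence $\|U\|_{\Lp2}\le C\|U\|_n+Ch\ell^{-1}\|U\|_{\Lp2}$, and the last term is absorbed because $h/\ell\le\theta$.
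\end{proof}

We may therefore regard $\cB$ as a space of functions on the point cloud. We define $E$ to be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto $\cB$, and for $t\ge0$ we set
\[ \tn{u}_t^2=\|Eu\|_{\Hk{t}}^2+\ell^{-2t}\|u-Eu\|_n^2 . \]
Lemma~\ref{lem:Sampling} and~\eqref{eq:Bernstein} give
\begin{equation}\label{eq:Triple}
\tn{u}_0\asymp\|u\|_n,\qquad\tn{u}_t\le C\ell^{-t}\|u\|_n,\qquad
\tn{F}_t\le\|F\|_{\Hk{t}}+C\ell^{r-t}\|F\|_{\Hk{r}}\quad\text{for }r\ge a .
\end{equation}
For the last bound, write $F=PF+(F-PF)$ and note that $\|F-PF\|_n\le C\ell^r\|F\|_{\Hk{r}}$ by~\eqref{eq:Maximal}.
Taking $r=t$ and writing $u=F+(u-F)$, we obtain
\begin{equation}\label{eq:Kfun}
\tn{u}_t\asymp\inf_{F\in\Hk{t}}\big(\|F\|_{\Hk{t}}+\ell^{-t}\|u-F\|_n\big)\qquad\text{for }t\ge a,
\end{equation}
where the choice $F=Eu$ gives the other inequality.
So far we have not used the second condition in~\eqref{eq:Balanced}.

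The next lemma is a Poincar\'e inequality, proved by the smoothing argument of~\cite{BIK}.

\begin{lemma}\label{lem:Poincare}
If $Ev=0$ then $\|v\|_n^2\le C\ell^2\langle\Delta_nv,v\rangle_n$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a smooth function on $\bbR^D$ with $\mathbf 1_{\overline B(0,1)}\le\zeta\le\mathbf 1_{B(0,2)}$. On $\Omega$ define
\[ \zeta_j(x)=\frac{m_j\,\zeta((x-x_j)/\eps)}{\sum_km_k\,\zeta((x-x_k)/\eps)},\qquad F=\sum_jv(x_j)\zeta_j . \]
By~\eqref{eq:Volume}, $|\nabla^k\zeta_j|\le Cm_j\eps^{-d-k}$.
We have $F-v(x_i)=\sum_j(v(x_j)-v(x_i))\zeta_j$. On $V_i\cup\{x_i\}$ only indices with $|x_j-x_i|\le3\eps$ contribute, and for these $W_{ij}\ge c\eps^{-d}$. With $I=\langle\Delta_nv,v\rangle_n^{1/2}$, the Cauchy--Schwarz inequality gives
\[ \|F-v\|_n+\sum_{k=1}^a\eps^k\|\nabla^kF\|_{\Lp2}\le C\eps I . \]
Since $P$ fixes constants, the Poincar\'e inequality on $\Omega$ and~\eqref{eq:Bernstein} yield $\|F-PF\|_{\Lp2}\le C\ell I$ and $\eps^a\|F-PF\|_{\Hk{a}}\le C\eps I$.
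As $v$ is orthogonal to $\cB$, we conclude from~\eqref{eq:Maximal} that $\|v\|_n\le\|v-PF\|_n\le C\ell I$.
\end{proof}

\begin{lemma}\label{lem:Defect}
Let $m$ be balanced, and put $\cR U=\Delta_nU-\Delta_qU$ for $U\in\cB$. For integers $0\le t\le2s-2$,
\[ \tn{\cR U}_t\le C\eps^2\|U\|_{\Hk{t+4}}\le C\theta^2\|U\|_{\Hk{t+2}} . \]
\end{lemma}

\begin{proof}
Proposition~\ref{prop:OneStep} with $N=t+4$, Lemma~\ref{lem:Sampling} and~\eqref{eq:Triple} give
\[ \tn{(\Delta_n-\Delta_\eps)U}_t\le C\ell^{-t}\eps^{t+2}\|U\|_{\Hk{t+4}} . \]
By~\eqref{eq:Triple} with $r=t+a$ and~\eqref{eq:NLExp} with $J=1$,
\[ \tn{(\Delta_\eps-\Delta_q)U}_t\le C\eps^2\big(\|U\|_{\Hk{t+4}}+\ell^a\|U\|_{\Hk{t+4+a}}\big). \]
Both claims now follow from $\eps\le\ell$ and~\eqref{eq:Bernstein}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Reg}]
Write $u=U+v$ with $U=Eu$, and let $t\le2s-2$ be a non-negative integer. Consider the block diagonal operator
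\[ Tu=(1+\Delta_q)U+(1-E)(1+\Delta_n)v . \]
The first term lies in $\cB$ and has $\Hk{t}$ norm $\|U\|_{\Hk{t+2}}$. The second is orthogonal to $\cB$, and by Lemma~\ref{lem:Poincare} its norm lies between $c\ell^{-2}\|v\|_n$ and $C\eps^{-2}\|v\|_n$. Thus
\[ c\tn{u}_{t+2}\le\tn{Tu}_t\le C\theta^{-2}\tn{u}_{t+2}. \]
Moreover $(1+\Delta_n)u-Tu=\cR U+E\Delta_nv$. For $U'\in\cB$ we have $\Delta_qU'\in\cB$, so self-adjointness and Lemma~\ref{lem:Defect} give
\[ \langle\Delta_nv,U'\rangle_n=\langle v,\cR U'\rangle_n\le C\theta^2\ell^{-2}\|v\|_n\|U'\|_n . \]
Hence $\tn{E\Delta_nv}_t\le C\theta^2\ell^{-t-2}\|v\|_n$. Using Lemma~\ref{lem:Defect} once more,
\[ \tn{(1+\Delta_n)u-Tu}_t\le C\theta^2\tn{u}_{t+2}. \]
We now fix $\theta$ so that $C\theta^2\le c/2$, and take $\eps_0\le\theta$. Then $\tn{(1+\Delta_n)u}_t\asymp\tn{u}_{t+2}$. Applying this with $t=0,2,\dots,2s-2$ gives $\|(1+\Delta_n)^su\|_n\asymp\tn{u}_{2s}$.

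The norms $\|(1+\Delta_n)^{t/2}u\|_n$ form the Hilbert scale generated by $1+\Delta_n$. The norms $\tn{u}_t$ form the Hilbert scale generated by $(1+\Delta_q)\oplus\ell^{-2}$ on $\cB\oplus\cB^\perp$. They are equivalent at $t=0$ and at $t=2s$, so by complex interpolation they are equivalent for all $t\in[0,2s]$. This is~\eqref{eq:Reg}.
If $s>d/2$ then $s\ge a$, and~\eqref{eq:SplineEquiv} follows from~\eqref{eq:Kfun} with $t=s$.
\end{proof}

\section{Error Estimates}\label{sec:Error}

We keep the notation of Section~\ref{subsec:RegProof}, now with $\ell\asymp\eps$, and work on the event $\cA$.
Let $\delta=\tau^{1/2s}=n^{-\frac1{2\beta+d}}$. Then $r_n=\delta^{\beta-t}$, and $\eps/\delta$ is bounded by a negative power of $n$.
Let $g_0=Pg$. Since $g_0$ is deterministic and $\rho$ is bounded, for every integer $0\le j\le\beta$,
\begin{equation}\label{eq:Tail}
\bbE\,\big\|\nabla^j(g-g_0)\big\|_{\Lp2(\mu_n)}^2\le C\|g-g_0\|^2_{\Hk{j}}\le C\eps^{2(\beta-j)} .
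\end{equation}

\subsection{Bias and Variance}

\begin{proposition}\label{prop:Error}
Under the assumptions of Theorem~\ref{thm:Error}, $\bbE_{\cA}\tn{u^*_{n,\tau}-g_0}_t^2\le Cr_n^2$.
\end{proposition}

\begin{proof}
With $G=(1+\tau\Delta_n^s)^{-1}$ we have
\[ u^*_{n,\tau}-g_0=-\tau\Delta_n^sGg_0+G(g-g_0)+G\xi . \]
By Theorem~\ref{thm:Reg} it suffices to bound each term in the norm $\|(1+\Delta_n)^{t/2}\cdot\|_n$. For $\lambda\ge0$,
\[ \frac{(1+\lambda)^{t/2}\,\tau\lambda^s}{1+\tau\lambda^s}\le\delta^{\beta-t}(1+\lambda)^{\beta/2},\qquad
\frac{(1+\lambda)^{t}}{(1+\tau\lambda^s)^2}\le C\delta^{-2t}(1+\delta^2\lambda)^{t-2s}. \]
Theorem~\ref{thm:Reg} gives $\|(1+\Delta_n)^{\beta/2}g_0\|_n\le C$, so the first term is at most $Cr_n$.
By~\eqref{eq:Tail} the second has mean square at most $C\delta^{-2t}\eps^{2\beta}\le Cr_n^2$.

For the third, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Delta_n$. Theorem~\ref{thm:Reg} at orders $0$ and $1$, the min--max principle and Weyl's law give $1+\lambda_k\ge c\min\{k^{2/d},\eps^{-2}\}$.
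Since $m_i\le\Lambda/n$, the coefficient of $\xi$ along a normalised eigenvector has conditional variance at most $C/n$. The conditional mean square of the third term is therefore at most
\[ \frac{C}{n\delta^{2t}}\sum_{k=1}^n(1+\delta^2\lambda_k)^{t-2s}
\le\frac{C}{n\delta^{d+2t}}\Big(1+n\eps^d\,(\eps/\delta)^{4s-2t-d}\Big). \]
Here we used $4s-2t>d$. The bracket is bounded because $n\eps^d$ is polylogarithmic in $n$, and $(n\delta^{d+2t})^{-1}=r_n^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:Error} and Corollary~\ref{cor:rho}}

We first record the accuracy of the extrapolated gradient.

\begin{lemma}\label{lem:Grad}
Let $\cD$ be as in Theorem~\ref{thm:Error}(c). Then $\|\tilde\cD v\|_n\le C\eps^{-t}\|v\|_n$ for all $v$, and
\[ \|\tilde\cD U-\cD U\|_n\le C\eps^{r-t}\|U\|_{\Hk{r}}\qquad\text{for all }U\in\cB\text{ and }0\le r\le2s . \]
\end{lemma}

\begin{proof}
By~\eqref{eq:Grad},
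\begin{equation}\label{eq:GradKernel}
|\tilde\partial_\iota v(x_i)|\le\frac C{n\eps^{d+1}}\sum_je^{-c|x_i-x_j|^2/\eps^2}|v(x_j)-v(x_i)| .
\end{equation}
Schur's test and~\eqref{eq:Volume} show that $\tilde\partial_\iota$ has norm at most $C/\eps$, which proves the first claim.

Let $X$ be the $\iota$th coordinate function on $\bbR^D$. For the Laplacians with $q=1$, the $\iota$th component of $\nabla_{n,\eps}F$ equals
\[ \tfrac12\big(F\Delta_nX+X\Delta_nF-\Delta_n(XF)\big), \]
and the same expression with $\Delta_q$ in place of $\Delta_n$ equals $\partial_\iota F$.
We apply Proposition~\ref{prop:OneStep} with $N=2s+2$, and~\eqref{eq:NLExp} with $J=s$, at each length scale $j\eps$. The conditions in~\eqref{eq:Richardson} cancel the terms $B_1,\dots,B_{s-1}$, so
\[ |\tilde\partial_\iota F(x_i)-\partial_\iota F(x_i)|\le C\eps^{2s}\|F\|_{\Ck{2s+2}} . \]
We use this for the Taylor polynomial $T_{x_i}$ of degree $2s$ from the proof of Lemma~\ref{lem:Quad}, which satisfies $\|T_{x_i}\|_{\Ck{2s+2}}\le CF^*_{2s+1}(x_i)$. The remainder $F-T_{x_i}$ has zero gradient at $x_i$, and its discrete gradient is bounded by~\eqref{eq:Taylor} and~\eqref{eq:GradKernel}. We obtain
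\[ |\tilde\partial_\iota F(x_i)-\partial_\iota F(x_i)|\le C\eps^{2s}F^*_{2s+1}(x_i). \]
Now replace the derivatives in $\cD$ one at a time, starting from the left. By Lemma~\ref{lem:Sampling} and~\eqref{eq:Bernstein},
\[ \|\tilde\cD U-\cD U\|_n\le C\sum_{j=0}^{t-1}\eps^{-(t-1-j)}\eps^{2s}\|U\|_{\Hk{2s+1+j}}\le C\eps^{r-t}\|U\|_{\Hk{r}} .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Error}]
Let $w=u^*_{n,\tau}-g_0$. Since $Eg_0=g_0$, we have $\|Eu^*_{n,\tau}-g\|_{\Hk{t}}\le\tn{w}_t+C\eps^{\beta-t}$. Proposition~\ref{prop:Error} gives (a).

For (b), Theorem~\ref{thm:Reg} gives $\|\Delta_n^kw\|_n\le C\tn{w}_{2k}$, and $\Delta_q^k(g-g_0)$ is controlled by~\eqref{eq:Tail}. By Theorem~\ref{thm:Reg} and Lemma~\ref{lem:Defect}, the remaining term satisfies
\[ \|\Delta_n^kg_0-\Delta_q^kg_0\|_n\le\sum_{j=0}^{k-1}\|\Delta_n^{k-1-j}\cR\Delta_q^jg_0\|_n\le C\eps^2\|g_0\|_{\Hk{2k+2}}\le C(\eps^2+\eps^{\beta-2k}). \]

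For (c), we apply the two bounds of Lemma~\ref{lem:Grad} to $w-Ew$ and to $Ew$, with $r=t$. This gives $\|\tilde\cD w\|_n\le C\tn{w}_t$.
With $r=\beta$ the lemma gives $\|\tilde\cD g_0-\cD g_0\|_n\le C\eps^{\beta-t}$.
Finally $|\cD(g-g_0)|\le C\sum_{j\le t}|\nabla^j(g-g_0)|$ pointwise, and we conclude by~\eqref{eq:Tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
Let $l=4s+1$, $J\in\bbN$ and $b=n^{-\frac1{4J}}$. Define $\hat\rho=\sum_{j=1}^Jc_jK_{jb}\,\mu_n$, where $K_{jb}$ is the kernel at length scale $jb$ and the $c_j$ are as in~\eqref{eq:Richardson} with $J$ in place of $s$.
By Lemma~\ref{lem:Laplace}, $\|\bbE\hat\rho-\rho\|_{\Ck{l}}\le Cb^{2J}=Cn^{-1/2}$.
Hoeffding's inequality on a net of polynomial size gives $\|\hat\rho-\bbE\hat\rho\|_{\Ck{l}}\le Cb^{-d-l}\sqrt{\log n/n}$ with probability at least $1-n^{-\alpha}$.
Let $\cA'$ be the intersection of this event with $\cA$. For $J$ large we have $\|\hat\rho-\rho\|_{\Ck{l}}\le Cn^{-\frac\beta{2\beta+d}}$ on $\cA'$.
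On this event $\Delta_{\hat\rho}^k$ is a finite sum of operators to which Theorem~\ref{thm:Error}(c) applies. It remains to note that
\[ |\Delta_{\hat\rho}^kg-\Delta_\rho^kg|\le C\|\hat\rho-\rho\|_{\Ck{l}}\sum_{j\le2k}|\nabla^jg| .\qedhere \]
\end{proof}

\section{Lower Bounds}\label{sec:Lower}

In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\Lp2(\mu_n)$.

\subsection{Proof of Theorem~\ref{thm:Threshold}}

Write $\eta_\eps(z)=\eps^{-d}\eta(|z|/\eps)$ and
\[ L_\eps\phi(x)=\frac2{\eps^2}\int\eta_\eps(x-y)\big(\phi(x)-\phi(y)\big)\rho(y)\dd y . \]
The Taylor expansion behind~\eqref{eq:NLExp} shows that $L_\eps^jF$ is bounded in every $\Ck{l}$ and that $\|L_\eps^sF-L^sF\|_{\Ck0}\le C\eps^2$.
Put $r_j=(L_n-L_\eps)L_\eps^jF$ and $\vartheta^2=(n\eps^{d+2})^{-1}$. As in~\eqref{eq:Telescope},
\[ L_n^sF-L_\eps^sF=\sum_{j=0}^{s-1}L_n^{s-1-j}r_j . \]
We must show that the root mean square norm of this sum is of order $\eps^{-2(s-1)}\vartheta$.

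Given $x_1$, the variable $r_j(x_1)$ has mean $O(1/n)$ and variance $O(\vartheta^2)$. Hence $\bbE\|r_j\|^2\le C\vartheta^2$.
For any fixed $\alpha$, Chernoff's inequality for the degrees gives $\|L_n\|_{\mathrm{op}}\le C\eps^{-2}$ with probability at least $1-n^{-\alpha}$, provided $n\eps^d/\log n$ is large enough. Both $\|L_n\|_{\mathrm{op}}$ and $\|r_j\|$ are always bounded by a fixed power of $n$. Therefore
\begin{equation}\label{eq:UpperMoments}
\bbE\|L_n^kr_j\|^2\le C\eps^{-4k}\vartheta^2,\qquad0\le k\le s .
\end{equation}
This proves the upper bound, and shows that the terms with $j\ge1$ contribute at most $C\eps^2\cdot\eps^{-2(s-1)}\vartheta$.

For the term $j=0$ we start from
\[ \bbE\langle L_nr_0,r_0\rangle=\frac{n-1}{n\eps^2}\,\bbE\big[\eta_\eps(x_1-x_2)(r_0(x_1)-r_0(x_2))^2\big]. \]
Given $x_1$ and $x_2=x_1+\eps w$, the variance of $r_0(x_1)-r_0(x_2)$ equals $\frac{4(n-2)}{n^2\eps^4}V_\eps$, where
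\[ V_\eps=\mathrm{Var}_{y\sim\rho}\big[\eta_\eps(x_1-y)(F(x_1)-F(y))-\eta_\eps(x_2-y)(F(x_2)-F(y))\big]. \]
Substituting $y=x_1+\eps z$ we find, as $\eps\to0$,
\[ \eps^{d-2}V_\eps\to\rho(x_1)\int\big(\psi(z)-\psi(z-w)\big)^2\dd z,\qquad\psi(z)=\eta(|z|)\nabla F(x_1)\cdot z . \]
The limit is positive when $w\ne0$ and $\nabla F(x_1)\ne0$, since a non-zero compactly supported function is not periodic. By Fatou's lemma,
\[ \bbE\langle L_nr_0,r_0\rangle\ge c\eps^{-2}\vartheta^2 \]
for small $\eps$.
If $s\ge2$, we apply H\"older's inequality to the expected spectral measure of $r_0$. With $k=2s-2$,
\[ c\eps^{-2}\vartheta^2\le\big(\bbE\|L_n^{s-1}r_0\|^2\big)^{1/k}\big(\bbE\|r_0\|^2\big)^{1-1/k}, \]
so $\bbE\|L_n^{s-1}r_0\|^2\ge c\eps^{-4(s-1)}\vartheta^2$.
If $s=1$ the same bound follows from $\langle L_nr_0,r_0\rangle\le\|L_nr_0\|\|r_0\|$ and~\eqref{eq:UpperMoments}. \qed

\subsection{Proof of Theorem~\ref{thm:NoEdge}}

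The symmetry of the weights makes $\mu_n$ an invariant measure of $A$. We show that (i) and (ii) force $A$ to have smooth coefficients, and hence force $\mu_n$ to be smoother than an iid sample can be.

Let $\sigma=(s-d-3)/2$. For large $n$ we have $\eps\le n^{-1/\sigma}$, so any positive power of $\eps$ absorbs powers of $\log n$.
The flat torus embeds isometrically in $\bbR^{2d}$, and with probability tending to one~\ref{A2} holds with $h\le\eps/2$. We may then use $E$, the norms $\tn{\cdot}_t$ and~\eqref{eq:Kfun}, with $m_i=1/n$, $q=1$ and a fixed small $\theta$.
Suppose that $A$ exists. All constants below are uniform in $A$.

\emph{Step 1: the coefficients are smooth.}
By (ii), \eqref{eq:Kfun} and interpolation, $\|(1+A)^{t/2}u\|\asymp\tn{u}_t$ for $0\le t\le s$. It follows that $\sum_{j\neq i}w_{ij}\le\|A\|_{\mathrm{op}}\le C\eps^{-2}$, and that $\tn{Ae_k}_{s-2}\le C$ for each fixed $k$.
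Let $z_{ij}\in\mathbb C^d$ have components $e^{2\pi\ii(x_j-x_i)_\iota}$. For multi-indices with $1\le|\alpha|<s$ define
\[ c_\alpha(x_i)=-\sum_{j\ne i}w_{ij}(z_{ij}-1)^\alpha=\sum_{k\le\alpha}(-1)^{|\alpha-k|}\binom\alpha k\,e_{-k}(x_i)\,Ae_k(x_i). \]
By~\eqref{eq:Kfun}, multiplication by $e_{-k}$ is bounded for $\tn{\cdot}_{s-2}$. Therefore
\begin{equation}\label{eq:Coeff}
\|Ec_\alpha\|_{\Hk{s-2}}\le C,\qquad\|c_\alpha-Ec_\alpha\|\le C\eps^{s-2}.
\end{equation}
Let $\bar c_\alpha=\sum_{k\le\alpha}(-1)^{|\alpha-k|}\binom\alpha k4\pi^2|k|^2$. These constants vanish for $|\alpha|\ge3$, and Newton's forward difference formula gives $\sum_\alpha\binom\zeta\alpha\bar c_\alpha=4\pi^2|\zeta|^2$ for all $\zeta\in\bbZ^d$.

Put $G_\alpha=E(c_\alpha-\bar c_\alpha)$. For $|\alpha|\le2$, condition (i) gives $\|G_\alpha\|_{\Lp2}\le C\delta_n$. For $|\alpha|\ge3$, the bound on the edge lengths gives $\|G_\alpha\|_{\Lp2}\le C\eps^{|\alpha|-2}(\log n)^s$.
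Let $t=\sigma+\frac d2+\frac14=\frac{s-2}2-\frac14$. By the Cauchy--Schwarz inequality, interpolation and~\eqref{eq:Coeff},
\[ \sum_{k\in\bbZ^d}(1+|k|)^\sigma|\hat G_\alpha(k)|\le C\|G_\alpha\|_{\Hk{t}}\le C\|G_\alpha\|_{\Lp2}^{\frac12+\frac1{4(s-2)}} . \]
Consequently
\begin{equation}\label{eq:bsmall}
\sum_k(1+|k|)^\sigma b(k)=o(1),\qquad\text{where }b(k)=\sum_\alpha\eps^{-(|\alpha|-2)_+/2}|\hat G_\alpha(k)| .
\end{equation}

\emph{Step 2: the empirical measure is smooth.}
Let $Z=\{\zeta\in\bbZ^d:0<|\zeta|\le\eps^{-1/2}\}$ and $\hat\mu(\zeta)=\int e_\zeta\dd\mu_n$. For $\zeta\in Z$ we have $|\zeta||z_{ij}-1|=o(1)$ on every edge. Expanding $z_{ij}^\zeta$ around $1$ gives
\[ Ae_\zeta=e_\zeta\sum_{1\le|\alpha|<s}\binom\zeta\alpha c_\alpha+O\big(\eps^{s-2}|\zeta|^s(\log n)^s\big). \]
Since $w_{ij}=w_{ji}$, the left hand side has zero integral against $\mu_n$. We integrate, replace $c_\alpha$ by $\bar c_\alpha+G_\alpha$ using~\eqref{eq:Coeff}, and divide by $4\pi^2|\zeta|^2$:
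\begin{equation}\label{eq:Recursion}
|\hat\mu(\zeta)|\le C\sum_kb(k)|\hat\mu(\zeta+k)|+C\eps^{\frac{s-2}2}(\log n)^s,\qquad\zeta\in Z .
\end{equation}
Let $\omega(\zeta)=(1+\dist(\zeta,\bbZ^d\setminus Z))^\sigma$. Then $\omega=1$ outside $Z$, $\omega\le C\eps^{-\sigma/2}$, and $\omega(\zeta)\le(1+|k|)^\sigma\omega(\zeta+k)$.
By~\eqref{eq:bsmall} and~\eqref{eq:Recursion}, the finite number $S=\sup_\zeta\omega(\zeta)|\hat\mu(\zeta)|$ satisfies $S\le1+o(1)S+o(1)$. Hence $S\le2$ for large $n$.

At the deterministic frequency $\zeta_n=(\lfloor\frac12\eps^{-1/2}\rfloor,0,\dots,0)$ we conclude that
\[ |\hat\mu(\zeta_n)|\le C\eps^{\sigma/2}=o(n^{-1/2}). \]
But $\hat\mu(\zeta_n)$ is the average of $n$ independent uniform points of the unit circle. By the central limit theorem, the probability of the last inequality tends to zero. \qed

\end{document}
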